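# Implicit Regularization for Coordinatewise Sparse Recovery at the Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study early-stopped gradient descent on the unpenalized least squares loss with the parametrization $w=u\odot u-v\odot v$. Vaškevičius, Kanade and Rebeschini proved coordinatewise error bounds for this method under a restricted isometry condition. For random designs that condition needs a number of samples quadratic in the sparsity $k$, and they asked whether a linear number suffices. We prove that it does. For sub-Gaussian designs and signal-to-noise ratios at most polynomial in the dimension $d$, a sample of size $O(k\log d)$ is enough, and this order is optimal. Our theorem shows that the stopped iterate approximates, in every coordinate, the hard thresholding of $w^\star+X^{\mathsf T}\xi/n$. It assumes no minimum signal strength. As consequences, gradient descent attains the sharp minimax constant in $\ell_2$ and matches oracle least squares down to the exact recovery boundary of the Gaussian sequence model. With increasing step sizes, the same guarantees hold in nearly linear time. For deterministic designs, we remove the condition number of the signal from the restricted isometry assumption.

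## 1 Introduction

In sparse linear regression one observes $y=Xw^\star+\xi$, where $X$ is an $n\times d$ design matrix, $\xi$ is noise, and $w^\star\in\mathbb R^d$ has at most $k$ non-zero entries. An $\ell_2$ error bound measures the overall accuracy of an estimate of $w^\star$. To select variables, or to rely on an individual coefficient, one needs a bound for each coordinate.

On the statistical side, the benchmarks for random designs are known. When $n\gg k\log d$, the minimax squared $\ell_2$ error is asymptotically $2\sigma^2k\log(d/k)/n$ [16]. A sup-norm error of order $\sigma\sqrt{\log d/n}$ can be attained from about $k\log d$ samples [4]. The estimators behind these results use explicit penalties or thresholding steps.

On the algorithmic side, Vaškevičius, Kanade and Rebeschini [17] showed that sparsity can also come from the optimizer. They run gradient descent on the unpenalized loss with $w=u\odot u-v\odot v$, start near zero, and stop early. Their main theorem bounds the error of each coordinate on the support by the noise level $\|X^{\mathsf T}\xi\|_\infty/n$, and shows that the other coordinates stay negligible. A second algorithm, with increasing step sizes, gives the same bounds in nearly linear time.

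Both theorems assume the restricted isometry property (RIP) with constant $\delta\lesssim1/(\sqrt k\log\kappa)$, where $\kappa$ is the effective condition number of $w^\star$. For random designs this requires $n\gtrsim k^2$. Section 6 of [17] asks whether the coordinatewise theorems hold with $n$ linear in $k$, and gives numerical evidence that they do. A sharper RIP argument cannot settle this question: if only the RIP is assumed and $\delta\gg1/\sqrt k$, no estimator satisfies such bounds (Remark 1).

### 1.1 Our Contributions

We prove strengthened forms of both theorems with a sample size linear in $k$. Let $\alpha$ be the initialization size, let $M$ bound the entries of $w^\star$, and put $L=\log(M/\alpha^2)$. One can take $L\asymp\log d$ whenever the ratio of $M$ to the desired precision is polynomial in $d$.

Theorem 1 concerns the constant step size algorithm of [17], with step size $\eta\lesssim 1/M$ and $n\gtrsim kL$ samples. It shows that iterate $t$ approximates the hard thresholding of $w^\star+X^{\mathsf T}\xi/n$ at level $L/(8\eta t)$. This gives the sup-norm and off-support bounds. It also gives sharp constants for estimation and support recovery, and it describes the large coordinates accurately even when other coordinates lie below the noise level.

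Theorem 2 proves the same conclusions for deterministic designs with $\delta\lesssim1/\sqrt k$, with no dependence on $\kappa$. Theorem 3 uses a smooth increasing step size rule to reach them in polylogarithmically many iterations, again from $n\gtrsim kL$ samples.

The main new tool is a stability estimate for the multiplicative updates. A coordinate grows by a factor of about $e^L$ during training, yet a perturbation of the gradient is amplified by a factor of only $O(L)$.

### 1.2 Related Work

**Sparse Recovery.** Su and Candès [16] identified the sharp minimax constant for Gaussian designs and attained it with SLOPE. Ndaoud [11] obtained sharp results for iterative hard thresholding with a decreasing threshold. Exact support recovery is studied in [3] for the sequence model and in [12] for regression. Chen, Li, Tian and Zhu [4] give a nearly linear time estimator with sup-norm guarantees from about $k\log d$ samples, when signal and noise are independent of the design. They also show that about $k^2$ samples are needed without this independence. Our contribution is to reach these benchmarks with unpenalized gradient descent.

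**Implicit Regularization/Bias.** The closest work is [17]. From it we take the splitting of the iterate into signal and error parts, the reduction to perturbed scalar recursions, and the idea of increasing the step sizes of small coordinates. Zhao, Yang and He [20] analyze a related parametrization under the RIP. Li, Nguyen, Hegde and Wong [9] extend the coordinatewise bounds to deeper parametrizations under incoherence. Both works need $n\gtrsim k^2$.

The mirror descent interpretation of the dynamics appears in [6, 19]. The vanishing initialization limit is described in [1, 15]. It is closely related to the inverse scale space flow of [14], which performs hard thresholding on orthogonal designs. For this limit, Declèves, Boursier and Flammarion [5] prove support recovery with $n\gtrsim k^2+k\log d$, for coefficients of comparable size. A mean-field description of the dynamics is given in [13]. We know of no earlier sup-norm bound for these early-stopped iterates with $n$ subquadratic in $k$.

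**Proof Techniques.** Leave-one-out analysis of gradient descent was developed for other non-convex problems by Ma, Wang, Chi and Chen [10]. Our energy argument is modelled on the classical smoothing estimate for convex gradient flows [2]. The geometric schedule in Algorithm 2 resembles continuation methods [7, 11].

## 2 Model and Algorithms

Let $1\le k\le d$, and let $S$ be the support of $w^\star$. Write $w^\star_{\max}$ and $w^\star_{\min}$ for the largest and smallest values of $|w^\star_i|$ on $S$. We use $\|\cdot\|$ for the Euclidean and operator norms. Index sets in subscripts denote restrictions, padded with zeros when needed. Put
$$\Sigma=X^{\mathsf T}X/n,\qquad E=\Sigma-\mathrm I,\qquad b=X^{\mathsf T}\xi/n,\qquad \tilde w=w^\star+b .$$
The vector $\tilde w$ is not observed. It would be the least squares estimator if the design were orthogonal. The $(k+1,\delta)$-RIP means that $\|E_{II}\|\le\delta$ whenever $|I|\le k+1$.

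**Definition 1 (Sub-Gaussian design).** A random variable $Z$ is $K^2$-sub-Gaussian if $\mathbb Ee^{hZ}\le e^{K^2h^2/2}$ for all $h\in\mathbb R$. The design is $K^2$-sub-Gaussian if its entries are independent, $K^2$-sub-Gaussian and of variance one.

The loss $\|X(u\odot u-v\odot v)-y\|^2/n$ has gradient $(4u\odot g,-4v\odot g)$, where $g=X^{\mathsf T}(Xw-y)/n$. We start from $u_{0,i}=v_{0,i}=\alpha$, write $w_t=u_t\odot u_t-v_t\odot v_t$, and iterate
$$u_{t+1,i}=u_{t,i}\bigl(1-4\eta_t(u_{t,i}^2)\,g_{t,i}\bigr),\qquad v_{t+1,i}=v_{t,i}\bigl(1+4\eta_t(v_{t,i}^2)\,g_{t,i}\bigr).\tag{1}$$
Let $\eta,M,\theta>0$ and $L=\log(M/\alpha^2)$. Both algorithms stop at the first $T$ with $8\sum_{t<T}\eta_t(0)\ge L/\theta$.

**Algorithm 1** (from [17]). Run (1) with $\eta_t(s)=\eta$ for $T=\lceil L/(8\eta\theta)\rceil$ iterations.

**Algorithm 2.** Run (1) with
$$\eta_t(s)=\frac{\eta}{(1+8\eta M/L)^{-t}+s/M}\qquad\text{for}\qquad T=\Bigl\lceil\frac{\log(1+M/\theta)}{\log(1+8\eta M/L)}\Bigr\rceil\text{ iterations.}$$

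We now specify the parameters. Fix a tolerance $\rho\in(0,1/2]$. Throughout, $c_0$ is a sufficiently small constant, $C_0$ is a sufficiently large constant, and $C$ is a constant that may change from line to line. They depend only on $\rho$ and $K$. The threshold $\theta$, the precision $\varepsilon$ and the other parameters are deterministic and satisfy
$$0<\varepsilon\le\theta,\qquad M\ge w^\star_{\max}+\theta/\rho,\qquad \eta\le c_0/M,\qquad L\ge C_0\log(2dM/\varepsilon).\tag{2}$$
The last condition allows a polynomially small initialization. Let
$$A=S\cup\{i:|b_i|>(1-\rho)\theta\}.$$
Our condition on the noise is
$$\|b\|_\infty\le\theta/\rho\qquad\text{and}\qquad|A\setminus S|\le k/L.\tag{3}$$
It holds, with $A=S$, whenever $\|b\|_\infty\le(1-\rho)\theta$. The more general form lets a few noise coordinates cross the threshold, which we need for the sharp minimax constant.

## 3 Main Results

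Our main theorem describes every coordinate of the stopped iterate.

**Theorem 1.** *Let $w^\star$ be a fixed $k$-sparse vector, and let $X$ be a $K^2$-sub-Gaussian design independent of $\xi$. Assume (2) and*
$$n\ge C_0kL,$$
*and put $\gamma=\sqrt{kL/n}$. Outside an event of probability at most $e^{-L}$, condition (3) implies that the output of Algorithm 1 satisfies the following for all $i$.*

*(a) If $|\tilde w_i|\le(1-\rho)\theta$, then $|w_{T,i}|\le Me^{-\rho L/2}\le\varepsilon/d$.*

*(b) If $|\tilde w_i|\ge(1+\rho)\theta$, then $|w_{T,i}-\tilde w_i|\le C\gamma\theta+\varepsilon$.*

*(c) In the remaining case, $w_{T,i}$ is within $\rho\theta$ of the segment between $0$ and $\tilde w_i$.*

*(d) If no index falls under (c), then $\|w_T-\hat w\|\le\varepsilon$, where $\hat w$ is the least squares estimator supported on $\{i:|\tilde w_i|>\theta\}$.*

Part (b) shows that a large coordinate has error $b_i$ up to a term that is small compared with $\theta$ when $n\gg kL$. The refined bound of [17] needs all coordinates on $S$ to be large, whereas (b) applies to each one separately.

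The next theorem treats deterministic designs, for which $w^\star$ and $\xi$ may depend on $X$.

**Theorem 2 (Deterministic designs).** *Assume (2), $\|b\|_\infty\le\theta/\rho$, $\max_j\Sigma_{jj}\le2$, and*
$$\gamma:=\max_j\sum_{i\in A}|E_{ji}|\le c_0 .$$
*Then (a)–(d) hold with this $\gamma$ for both algorithms.*

If $A=S$, the $(k+1,\delta)$-RIP gives $\gamma\le\delta\sqrt k$. Hence $\delta\le c_0/\sqrt k$ suffices, for every condition number and for arbitrarily small $\alpha$.

This recovers Theorem 1 of [17] without the factor $\log\kappa$, up to constants and the exponent in the condition on $\alpha$. To see this, take $\rho=1/2$ and $\theta=2\|b\|_\infty\vee\varepsilon$. If $w^\star_{\min}\ge4\|b\|_\infty\vee2\varepsilon$, take $\theta=w^\star_{\min}/2$ instead. Then (d) applies, and a Neumann series gives $|\hat w_i-\tilde w_i|\le2\gamma\|b_S\|_\infty$ on $S$.

We give three corollaries of Theorem 1. The first answers the question in [17], and includes the noiseless case.

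**Corollary 1 (Coordinatewise recovery).** *In the setting of Theorem 1, suppose that $\|\xi\|\le\sigma\sqrt n$. Take $\rho=1/2$ and $\theta=\varepsilon\vee4K\sigma\sqrt{\log(2d)/n}$. With probability at least $1-1/d$,*
$$\|w_T-w^\star\|_\infty\le C\Bigl(\sigma\sqrt{\log(2d)/n}\vee\varepsilon\Bigr),\qquad\max_{i\notin S}|w_{T,i}|\le\varepsilon/d .$$

In the other two corollaries, $X$ is as in Theorem 1 and $\xi$ has independent $\sigma^2$-sub-Gaussian entries. We fix $\ell\ge1$ and $\zeta>0$, let $d\to\infty$, and assume $w^\star_{\max}\le d^\ell\sigma/\sqrt n$. We take $M=2d^\ell\sigma/\sqrt n$, $\varepsilon=\sigma/(d\sqrt n)$ and $L=C_0\log(2dM/\varepsilon)\asymp\log d$. The tolerance $\rho$ is a small enough constant, and $n\ge C_1k\log d$. Both $\rho$ and $C_1$ depend only on $K$ and the fixed quantities.

**Corollary 2 (Sharp minimax constant).** *Suppose $k\le d^{1-\omega}$ for a fixed $\omega>0$, and take $\theta=(1+4\rho)\sigma\sqrt{2\log(d/k)/n}$. With probability tending to one,*
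$$\|w_T-w^\star\|^2\le(2+\zeta)\,\sigma^2k\log(d/k)/n .$$

**Corollary 3 (Phase transition).** *Suppose*
$$w^\star_{\min}\ge(1+\zeta)\,\sigma\bigl(\sqrt{2\log d}+\sqrt{2\log k}\bigr)/\sqrt n,$$
*and take $\theta=(1+4\rho)\sigma\sqrt{2\log d/n}$. With probability tending to one, $\{i:|w_{T,i}|>\varepsilon\}=S$, and $w_T$ is within Euclidean distance $\varepsilon$ of the least squares estimator supported on $S$.*

The constant $2$ in Corollary 2 is the minimax constant of [16]. The signal level in Corollary 3 is, up to the factor $1+\zeta$, the exact recovery boundary of the Gaussian sequence model [3].

Our last theorem combines these guarantees with nearly linear running time.

**Theorem 3 (Increasing step sizes).** *Theorem 1 and its corollaries hold for Algorithm 2, provided that also $n\ge C_0kL(\eta M)^2\log(2M/\theta)$.*

For $\eta=c_0/(M\sqrt{\log(2M/\theta)})$, the extra condition follows from $n\ge C_0kL$. The total cost is then $O(ndL\log^{3/2}(2M/\theta))$. The choice $\eta=c_0/M$ gives $O(L\log(2M/\theta))$ iterations, as in [17], at the price of one more logarithm in $n$.

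**Remark 1 (Optimality of the assumptions).** For Gaussian data with $k\le\sqrt d$, every estimator with sup-norm error $O(\sigma\sqrt{\log d/n})$ needs $n\gtrsim k\log d$. Under the RIP alone, no estimator can guarantee an error of order $\|b\|_\infty$ unless $\delta\lesssim1/\sqrt k$. The first fact is a standard application of Fano's inequality, and the second is the phenomenon studied in [4]. Appendix D gives short proofs.

## 4 Proof Sketch

Suppose first that $\Sigma=\mathrm I$ and $\tilde w_i>0$. Under Algorithm 1, $u_{t,i}^2$ grows like $\alpha^2\exp(8\eta t\tilde w_i)$ until it is close to $\tilde w_i$, and then it stays there. This happens when $8\eta t\tilde w_i\approx L$, which explains the threshold.

**Error Decompositions.** For a general design, coordinate $i$ follows the same recursion with a perturbation $p_{t,i}\approx(E(w_t-w^\star))_i$. We measure perturbations in a norm that controls both their size relative to the current threshold and their sum over time. If the perturbation of a coordinate is small in this norm, then its error is bounded in the same norm (Proposition 1). Theorem 2 then follows from the triangle inequality. No factor $\log\kappa$ appears because we sum over time before maximizing over coordinates.

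**Leaving One Column Out.** For a random design, the triangle inequality gives a perturbation of order $k/\sqrt n$. To use cancellation in coordinate $j$, we compare the trajectory with one computed without column $j$. By independence, that trajectory contributes $O(\sqrt{kL/n})$ to coordinate $j$ (Proposition 3).

**Stability.** Restoring column $j$ changes the gradient of the other coordinates by $O(\sqrt{k/n})$ in Euclidean norm. The dynamics amplify this change by $O(L)$ (Proposition 2). The result acts on coordinate $j$ through a row of $E$ of norm $O(\sqrt{k/n})$. The total feedback is therefore $O(kL/n)$, which is small under our sample size condition.

**Tuning Learning Rates.** The doubling rule of [17] is discontinuous in the iterates, which obstructs a stability estimate. Algorithm 2 uses a smooth rule, and one argument then covers both algorithms.

## 5 Further Improvements

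**Dependence on the Initialization.** The sample size $kL$ has the optimal order when $M/\alpha^2$ is polynomial in $d$. For arbitrarily small $\alpha$ we only have Theorem 2, which needs quadratically many random samples. We do not know whether $k\log d$ samples suffice for (a)–(c) uniformly as $\alpha\to0$. We have not optimized the constants.

**Correlated Designs.** Theorem 1 uses independent entries, and Theorem 2 allows only weak correlations. It would be natural to extend Theorem 1 to designs with a diagonally dominant covariance.

**Choice of the Stopping Time.** Our stopping times use $\sigma$, and Corollary 2 also uses $k$. We have not analyzed data-driven choices.

# Appendix

Appendix A derives the theorems and corollaries from three propositions and three lemmas. Appendix B proves the two propositions about multiplicative updates. Appendix C proves the third proposition and the lemmas. Appendix D proves Remark 1.

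## A Proofs of the Main Results

### A.1 Set Up

**Normalization.** Divide $y,w^\star,\xi,\theta,\varepsilon$ by $M$, divide $u,v,\alpha$ by $\sqrt M$, and multiply $\eta$ by $M$. This preserves the updates, so we assume $M=1$. Then $\alpha^2=e^{-L}$ and $\theta\le\rho$. Put
$$\beta=8\eta,\qquad\gamma_0=\rho/100,\qquad\epsilon_0=e^{-\rho L/2},\qquad\epsilon_1=e^{-\rho L/4}.$$
By (2), we may take $\beta$ and $1/L$ smaller than any required constant depending on $\rho$ and $K$. Likewise, $e^{-cL}\le(\varepsilon/(2dL))^{C}$ for any such constants $c,C>0$. The constants denoted by $C$ do not depend on $c_0$ or $C_0$.

For each $i$ with $\tilde w_i<0$, change the signs of the column $X_i$ and of $w_i^\star$. This leaves $y$ unchanged and exchanges $u_{t,i}$ with $v_{t,i}$. We may therefore assume that $\tilde w_i\ge0$ for all $i$. Whether column $i$ is flipped, and whether $i\in A$, depend only on $(X_i,\xi)$.

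**Time scales.** Define
$$\tau_t(s)=8\eta_t(s),\quad\tau_t=\tau_t(0),\quad\Lambda_t=\sum_{r<t}\tau_r,\quad\lambda_t=\frac1{1+\Lambda_t/L},\quad\mu_t=\tau_t\lambda_t .$$
For Algorithm 1, $\tau_t=\beta$ and $\mu_t=(1/\beta+t/L)^{-1}$. For Algorithm 2, $\lambda_t=(1+\beta/L)^{-t}$ and $\mu_t=\beta$. With $\iota=0$ for Algorithm 1 and $\iota=1$ for Algorithm 2, we have $\tau_t(s)=\tau_t/(1+\iota s/\lambda_t)$. In both cases
$$\mu_t\le\beta,\qquad\frac{\lambda_t}{\lambda_{t+1}}=1+\frac{\mu_t}L,\qquad\sum_{r_0\le r<t}\mu_r\ge L\log\frac{\lambda_{r_0}}{\lambda_t}.\tag{4}$$
Since $\Lambda_{T-1}<L/\theta\le\Lambda_T$, we have $\lambda_{T-1}\ge2\theta/3$. It follows that
$$\frac\theta2\le\lambda_{T+1}\le\lambda_T\le\theta,\qquad\beta T\le\Lambda_T\le\frac{L+1}\theta\le e^L,\qquad\sum_{t\le T}\mu_t\le2L\log\frac2\theta\le L^2.\tag{5}$$

For a sequence $p=(p_r)$ of numbers or vectors, define
$$\|p\|_{(t)}=\max\Bigl\{\max_{r<t}\frac{\|p_r\|}{\lambda_r},\ \frac1L\sum_{r<t}\tau_r\|p_r\|\Bigr\},\qquad\|p\|_{(0)}=0 .$$
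We write $p_{\cdot,i}$ for the sequence of $i$th coordinates. By (5),
$$\|p\|_{(t)}\le\frac2\theta\max_{r<t}\|p_r\|\qquad(1\le t\le T+1).\tag{6}$$

**Decomposition.** For $i\in A$, put $s_{t,i}=u_{t,i}^2$ and $a_i=\tilde w_i\vee e^{-L}$. If $|b_i|\le\theta/\rho$, then $a_i\le1$. Let $x_t=(s_t-a)_A$ and $q_t=x_t+b_A$, and define $e_t$ by $w_t-w^\star=q_t+e_t$. Thus $e_{t,i}=a_i-\tilde w_i-v_{t,i}^2$ for $i\in A$, and $e_{t,i}=u_{t,i}^2-v_{t,i}^2$ otherwise. The gradient is
$$g_t=x_t-b_{A^c}+p_t,\qquad p_t:=Eq_t+\Sigma e_t.\tag{7}$$
Each coordinate in $A$ therefore follows a scalar recursion
$$s_0=e^{-L},\qquad s_{r+1}=s_r\bigl(1-\tfrac12\tau_r(s_r)g_r\bigr)^2,\qquad g_r=x_r+p_r,\qquad x_r=s_r-a,\tag{8}$$
with *target* $a\in[e^{-L},1]$ and *perturbation* $p$.

### A.2 The Key Propositions

The first proposition describes a single coordinate.

**Proposition 1.** *Consider (8) with $t\le T$ and $\|p\|_{(t)}\le\gamma_0$. Then:*

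1. $-3\lambda_t\le x_t\le\rho\lambda_t$.
2. $\sum_{r<t}\tau_r(x_r)_+\le2\gamma_0L$ *and* $\sum_{r<t}\tau_r(x_r)_-\le(1+\rho/10)L$.
3. $0<s_t\le\exp(-L+a\Lambda_t+\gamma_0L)$.
4. *For $r<t$, we have $s_{r+1}=s_r-\pi_rg_r$ with $0\le\pi_r\le3\beta$. If $a\Lambda_r\ge(1+\rho/2)L$, then $\pi_r\ge\rho\mu_r/12$.*
5. *If $a\Lambda_t\ge(1+\rho)L$, then $|x_t|\le3\bigl(\|p\|_{(t)}+e^{-\rho^2L/144}\bigr)\lambda_t$.*

*In particular, $\|x\|_{(t+1)}\le3$, and for $r<t$ we have $|g_r|\le4\lambda_r$ and $|x_{r+1}-x_r|\le12\beta\lambda_r$.*

The second compares two coupled trajectories.

**Proposition 2.** *Let $\Gamma$ be symmetric, with $\|\Gamma-\mathrm I\|\le\delta$ and $L\delta^2\le1$. For Algorithm 2, assume also that $L\delta^2\beta^2\log(2/\theta)\le1$. Let $t\le T$. Let $s,s'$ be vector sequences whose coordinates follow (8), each with a perturbation of $\|\cdot\|_{(t)}$-norm at most $\gamma_0$. If their gradients satisfy*
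$$g_r-g_r'=\Gamma(s_r-s'_r)+f_r\qquad(r<t),$$
*then $\|s-s'\|_{(t+1)}\le CL\|f\|_{(t)}$.*

The third bounds the interaction of a trajectory with an independent column.

**Proposition 3.** *Let $\psi$ be a random vector of dimension at most $2k$, with $\mathbb Ee^{\langle\psi,h\rangle}\le e^{K^2\|h\|^2/n}$ for all $h$. Let $t\le T$. Let $q_0,\dots,q_t$ be fixed vectors with $\|q_{\cdot,i}\|_{(t+1)}\le B$ and $|q_{r+1,i}-q_{r,i}|\le B\beta\lambda_r$ for all $i$ and $r<t$. With probability at least $1-e^{-3L}$,*
$$\|\langle\psi,q_\cdot\rangle\|_{(t+1)}\le CB\sqrt{kL/n}.$$

### A.3 Technical Lemmas

**Lemma A.1.** *In the setting of Theorem 1, with probability at least $1-e^{-L}/2$, every $I\supseteq S$ with $|I\setminus S|\le k/L+1$ satisfies $\|E_{II}\|\le\delta:=C\sqrt{(k+L)/n}$.*

The next two lemmas are deterministic. They assume (2), $\|b\|_\infty\le\theta/\rho$ and $\max_j\Sigma_{jj}\le2$, and $p$ is the sequence in (7).

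**Lemma A.2.** *Let $t\le T$ and $\max_i\|p_{\cdot,i}\|_{(t)}\le\gamma_0$. For all $r\le t$, every $v_{r,i}^2$ is at most $\epsilon_0$, and so is every $u_{r,i}^2$ with $\tilde w_i\le(1-\rho)\theta$. Moreover,*
$$\|\Sigma e\|_{(t+1)}\le\epsilon_1,\qquad\max_i\|q_{\cdot,i}\|_{(t+1)}\le3+2/\rho .$$

**Lemma A.3.** *If $\|E_{AA}\|\le1/2$ and $\max_i\|p_{\cdot,i}\|_{(T)}\le C\gamma+\epsilon_1\le\gamma_0$, then (a)–(d) hold.*

### A.4 Proof of Theorem 2

Suppose that $t<T$ and $\max_j\|p_{\cdot,j}\|_{(t)}\le\gamma_0$, as is the case for $t=0$. By (7) and Lemma A.2, every $j$ satisfies
$$\|p_{\cdot,j}\|_{(t+1)}\le\sum_{i\in A}|E_{ji}|\,\|q_{\cdot,i}\|_{(t+1)}+\epsilon_1\le(3+2/\rho)\gamma+\epsilon_1\le\gamma_0 .$$
By induction, this bound holds for $\|p_{\cdot,j}\|_{(T)}$. Since $E$ is symmetric, $\|E_{AA}\|\le\gamma\le1/2$. Lemma A.3 completes the proof. ∎

### A.5 Proof of Theorems 1 and 3

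Assume (3) and the event of Lemma A.1, which the sign changes do not affect. Then $|A|\le2k$ and $\|E_{AA}\|\le\delta\le1/2$. For every $j$, we also have $\Sigma_{jj}\le2$ and $\|E_{jA}\|\le\delta$.

If $k\le L$, then $\sum_{i\in A}|E_{ji}|\le\sqrt{2k}\,\delta\le C\gamma\le c_0$, and Theorem 2 applies. We may thus assume that $k>L$. Then $L\delta^2\le C\gamma^2$, and the sample size assumptions give the conditions on $\delta$ in Proposition 2.

**Leave-one-out sequences.** Fix $j\in\{1,\dots,d\}$ and let $J=A\setminus\{j\}$. Define $s^j_r\in\mathbb R^J$ by running (8) in each coordinate $i\in J$, with target $a_i$ and perturbation
$$p^j_{r,i}=(Eq^j_r)_i,\qquad q^j_r=(s^j_r-a+b)_J .$$
Let $t_j$ be the largest $t\le T$ such that $\|p^j_{\cdot,i}\|_{(t)}\le\gamma_0$ for all $i\in J$. Let $F_j$ be the event that $|J|\le2k$, $\|\Sigma_{JJ}\|\le2$ and $\|b_J\|_\infty\le\theta/\rho$.

The objects $J$, $q^j$, $t_j$ and $F_j$ are determined by $\xi$ and the columns other than $j$. Condition on these variables only. On $F_j$, Proposition 1 and (6) show that $q^j_0,\dots,q^j_{t_j}$ satisfy the hypotheses of Proposition 3 with $B=12+2/\rho$.

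Let $\psi=X_J^{\mathsf T}X_j/n$, where $X_j$ is taken before its sign change. This column is independent of the conditioning variables. On $F_j$ we thus have
$$\mathbb Ee^{\langle\psi,h\rangle}\le\exp\bigl(K^2\|X_Jh\|^2/(2n^2)\bigr)\le e^{K^2\|h\|^2/n}.$$
Also $(Eq_r^j)_j=\pm\langle\psi,q_r^j\rangle$. By Proposition 3 and a union bound, outside an event of probability $de^{-3L}\le e^{-L}/2$,
$$\|(Eq^j_\cdot)_j\|_{(t_j+1)}\le C\gamma\tag{9}$$
for every $j$ such that $F_j$ occurs. Under (3) and the event of Lemma A.1, every $F_j$ occurs. The rest of the proof is deterministic.

**Induction.** Let $\mathcal H(t)$ be the statement that all the perturbations $p_{\cdot,i}$ and $p^j_{\cdot,i}$ have $\|\cdot\|_{(t)}$-norm at most $\gamma_0$. It holds for $t=0$. Assume $\mathcal H(t)$ for some $t<T$. Then $t\le t_j$ for all $j$.

Fix $j$, and let $g^j$ be the gradient sequence of $s^j$. By (7),
$$g_{r,J}-g^j_r=\Sigma_{JJ}(s_{r,J}-s_r^j)+f_r,\qquad f_r=E_{Jj}\,q_{r,j}+(\Sigma e_r)_J .$$
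Lemma A.2 gives $\|f\|_{(t)}\le C\delta+\epsilon_1$. We apply Proposition 2 on $J$, and Lemma A.2 in coordinate $j$. As $L\epsilon_1\le1$, this gives
$$\|q-q^j\|_{(t+1)}\le CL(\delta+\epsilon_1)+C\le C(L\delta+1).$$
The vectors $q_r-q_r^j$ are supported on $A$. Hence, for all $i$ and $j$,
$$\|(Eq_\cdot)_i-(Eq_\cdot^j)_i\|_{(t+1)}\le C(L\delta^2+\delta)\le C\gamma.\tag{10}$$
Taking $i=j$ and using (9), we obtain $\|(Eq_\cdot)_j\|_{(t+1)}\le C\gamma$ for every $j$. A second use of (10) gives $\|(Eq^j_\cdot)_i\|_{(t+1)}\le C\gamma$ for all $i$ and $j$.

All perturbations therefore have $\|\cdot\|_{(t+1)}$-norm at most $C\gamma+\epsilon_1$, where $C$ does not depend on $t$. This is at most $\gamma_0$ when $C_0$ is large, so $\mathcal H(t+1)$ holds. At time $T$, Lemma A.3 completes the proof. ∎

### A.6 Proofs of Corollaries

*Proof of Corollary 1.* Given $\xi$, each $b_i$ is $K^2\sigma^2/n$-sub-Gaussian. Hence $\|b\|_\infty\le\theta/2$ with probability at least $1-1/(2d)$. On this event (3) holds, and every $i\notin S$ falls under (a). In each of the cases (a)–(c) we have $|w_{T,i}-\tilde w_i|\le C\theta$, while $|\tilde w_i-w_i^\star|\le\theta/2$. ∎

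For the other two corollaries, write $\sigma_n=\sigma/\sqrt n$ and take $\rho\le1/4$, so that $(1-\rho)(1+4\rho)\ge1+2\rho$. If $C_1$ and $d$ are large, the bound in (b) is at most $\rho\theta$. By Lemma A.1, also $\max_j\Sigma_{jj}\le1+\rho$ with probability tending to one. For such $X$,
$$\mathbb P(|b_i|>h\sigma_n\mid X)\le2e^{-h^2/(2+2\rho)}.\tag{11}$$

*Proof of Corollary 2.* Take $\rho^2\le\omega/2$. By (11), $\|b\|_\infty\le2\sigma_n\sqrt{\log d}\le\theta/\rho$ with probability tending to one. Also by (11), the conditional mean of $|A\setminus S|$ is at most $2d(k/d)^{1+\rho}\le2kd^{-\omega\rho}=o(k/L)$. So (3) holds with probability tending to one.

Parts (a)–(c) give $|w_{T,i}-\tilde w_i|\le(1+2\rho)\theta$ on $A$, and $|w_{T,i}|\le\varepsilon/d$ outside $A$. Therefore
$$\|w_T-w^\star\|\le(1+2\rho)\theta\sqrt{k+k/L}+\|b_S\|+\frac\theta\rho\sqrt{k/L}+\varepsilon .$$
Since $\mathbb E\|b_S\|^2\le k\sigma_n^2=o(k\theta^2)$, the right side is $(1+2\rho+o_{\mathbb P}(1))\theta\sqrt k$. It remains to choose $\rho$ with $2(1+2\rho)^2(1+4\rho)^2<2+\zeta$. ∎

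*Proof of Corollary 3.* By (11), with probability tending to one,
$$\|b\|_\infty\le(1-\rho)\theta,\qquad\|b_S\|_\infty\le(1+\rho)\sigma_n\sqrt{2\log k}+\rho\theta .$$
Choose $\rho$ with $(1+2\rho)(1+4\rho)\le1+\zeta$. Then $|\tilde w_i|\ge(1+\rho)\theta$ on $S$, and $|\tilde w_i|\le(1-\rho)\theta$ outside $S$. Now apply (a), (b) and (d). ∎

## B Multiplicative Update Sequences

### B.1 Proof of Proposition 1

We use induction on $t$. The case $t=0$ is immediate. Assume part 1 at all times $r<t$. For these times, $|g_r|\le4\lambda_r$ and $s_r\le2$. The numbers $h_r=\frac12\tau_r(s_r)g_r$ satisfy $|h_r|\le2\mu_r\le2\beta$, so the iterates stay positive. Expanding (8) gives
$$x_{r+1}=(1-\pi_r)x_r-\pi_rp_r,\qquad\pi_r=s_r\tau_r(s_r)(1-h_r/2)\in[0,3\beta].\tag{12}$$
Since $s\tau_r(s)\ge\mu_rs/(\lambda_r+s)$,
$$s_r\ge\rho\lambda_r/10\quad\Longrightarrow\quad\pi_r\ge\rho\mu_r/12\ge2\mu_r/L.\tag{13}$$

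**Upper bound in part 1.** Let $r=t-1$. If $x_r\le\rho\lambda_r/2$, then (12) gives $x_t\le\rho\lambda_r/2\le\rho\lambda_t$. Otherwise (13) applies, and
$$x_t\le(1-\pi_r/2)\rho\lambda_r\le(1-\mu_r/L)\rho\lambda_r\le\rho\lambda_t .$$

**Part 2.** Define
$$\chi_r=\log\frac{s_r}a+\frac{\iota x_r}{\lambda_r},\qquad\chi^\circ_{r+1}=\log\frac{s_{r+1}}a+\frac{\iota x_{r+1}}{\lambda_r},\qquad\chi_0^\circ=\chi_0\in[-L-1,0].$$
By (8), $\chi^\circ_{r+1}=\chi_r-\omega_rg_r$. Here $\omega_r/\tau_r$ is the average of $-\log(1-h_r)/h_r$ and $1-h_r/2$ with weights proportional to $1$ and $\iota s_r/\lambda_r$. Thus $|\omega_r/\tau_r-1|\le2\beta$.

The numbers $\chi_r$ and $x_r$ have the same sign, and $\omega_r|x_r|\le|\chi_r|$. For $\iota=0$ this follows from $|x_r|\le2|\log(s_r/a)|$, and for $\iota=1$ from $\omega_r\le1/\lambda_r$. Since $\tau_r$ is nondecreasing, we also have $(\chi_r)_\pm\le(\chi_r^\circ)_\pm+\tau_r(x_r)_\pm/L$. Consequently,
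$$(\chi^\circ_{r+1})_\pm\le(\chi^\circ_r)_\pm-(\omega_r-\tau_r/L)(x_r)_\pm+\omega_r|p_r| .$$
Summing over $r<t$ yields
$$(1-2\beta-1/L)\sum_{r<t}\tau_r(x_r)_\pm\le(\chi_0)_\pm+(1+2\beta)\gamma_0L .$$
This proves part 2 when $\beta$ and $1/L$ are at most $\rho/100$.

**Part 3.** Sum the inequalities $\log(s_{r+1}/s_r)\le-2h_r\le\tau_r(a+|p_r|)$.

**Part 4.** The first claim is (12). For the second, suppose that $a\Lambda_t\ge(1+\rho/2)L$, and let $t_1\le t$ be the first time with this property. By (5), $a\ge\theta/2$.

If $s_r<\rho a/5$ for all $r<t_1$, then
$$\sum_{r<t_1}\tau_r(x_r)_-\ge(1-\rho/5)(1+\rho/2)L>(1+\rho/10)L,$$
which contradicts part 2. So $s_{r_0}\ge\rho a/5$ for some $r_0<t_1$. As $\rho a/5\ge e^{-L/4}$, part 3 gives $a\Lambda_{r_0}\ge L/2$, and hence $\lambda_{r_0}\le2a$.

For $r_0\le r<t$, (12) writes $s_{r+1}$ as a convex combination of $s_r$ and $a-p_r\ge a/2$. It follows that $s_r\ge\rho a/5\ge\rho\lambda_r/10$ throughout this range. By (13), $\pi_r\ge\rho\mu_r/12$ for $r_0\le r<t$.

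**Part 5.** Keep the same $r_0$, and put $m_r=|x_r|/\lambda_r$. For $r_0\le r<t$, (4), (12) and (13) give
$$m_{r+1}\le(1+\pi_r/2)\bigl[(1-\pi_r)m_r+\pi_r\|p\|_{(t)}\bigr]\le(1-\pi_r/2)m_r+\tfrac32\pi_r\|p\|_{(t)} .$$
Since $m_{r_0}\le3$,
$$m_t\le3\|p\|_{(t)}+3\exp\Bigl(-\frac\rho{24}\sum_{r_0\le r<t}\mu_r\Bigr).$$
Furthermore,
$$\frac{\lambda_{r_0}}{\lambda_t}=\frac{a+a\Lambda_t/L}{a+a\Lambda_{r_0}/L}\ge\frac{a+1+\rho}{a+1+\rho/2}\ge1+\frac\rho5 .$$
By (4), the sum of the $\mu_r$ is at least $\rho L/6$. This proves part 5.

**Lower bound in part 1.** If $a\le3\lambda_t$, then $x_t\ge-a\ge-3\lambda_t$. Otherwise $a\Lambda_t/L=a/\lambda_t-a>2$, and part 5 gives $|x_t|\le3\lambda_t$.

This closes the induction. The final claims follow from parts 1, 2 and 4. ∎

### B.2 Proof of Proposition 2

We write the difference of the trajectories as the exact solution of a linear recursion. We then bound the homogeneous solutions and sum over the forcing terms. Put $z_r=s_r-s_r'$. Note that $\delta\le L^{-1/2}$ is small.

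**Step 1: a linear recursion.** We construct vectors $\Delta_r$, with $\Delta_0=0$, and diagonal matrices $D_r,H_r,H_r'$ such that $0\prec D_r\preceq2\beta\mathrm I$ and
$$\tau_rz_r=D_r\Delta_r,\qquad\Delta_{r+1}=\Delta_r-\Gamma_rD_r\Delta_r-(\mathrm I+H_r)\tau_rf_r,\qquad\Gamma_r=(\mathrm I+H_r)\Gamma+H_r'.\tag{14}$$
All operations in this step are coordinatewise. Let $\bar s_r=\int_0^1s_r^\vartheta(s_r')^{1-\vartheta}\,d\vartheta$. Then $0<\bar s_r\le2$ and $z_r=\bar s_r(\log s_r-\log s_r')$.

For Algorithm 1, take $\Delta_r=\log s_r-\log s'_r$ and $D_r=\beta\operatorname{diag}(\bar s_r)$. By Proposition 1, $\beta|g_r|$ and $\beta|g'_r|$ are at most $4\mu_r$. The mean value theorem for $g\mapsto2\log(1-\beta g/2)$ gives (14), with $\|H_r\|\le3\mu_r$ and $H_r'=0$. In one step, each coordinate of $s$ and $s'$ changes by a factor within $5\mu_r$ of one. The same then holds for $\bar s$, so
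$$D_{r+1}=(\mathrm I+Y_r)D_r,\qquad Y_r\text{ diagonal},\qquad\|Y_r\|\le5\mu_r.\tag{15}$$

For Algorithm 2, put $\lambda_{-1}=1+\beta/L$ and $\varphi_r=\log s_r+s_r/\lambda_{r-1}$. Take
$$\Delta_r=\varphi_r-\varphi_r',\qquad D_r=\tau_r\operatorname{diag}(1/\bar s_r+1/\lambda_{r-1})^{-1}\preceq2\beta\mathrm I .$$
Write $G=\tau_rg_r$, $P=s_r/\lambda_r$ and $h=G/(2+2P)$. The update gives
$$\varphi_{r+1}-\varphi_r=-G+R(G,P)+\frac{\tau_rs_r}{L+\beta},\qquad R(G,P)=2\log(1-h)+2h+Ph^2 .$$
On the convex set $\{|G|\le4\beta,\ P\ge0\}$, differentiation gives $|\partial_GR|\le|G|$ and $|\partial_PR|\le G^2$. Since $P-P'=\tau_rz_r/\beta$, the mean value theorem gives (14), with $\|H_r\|\le4\beta$ and $\|H'_r\|\le16\beta+1/L$.

Let $\bar h_r=3\mu_r$ for Algorithm 1, and $\bar h_r=16\beta+1/L$ for Algorithm 2. In both cases $\|H_r\|,\|H_r'\|\le\bar h_r$ and $\|\Gamma_r-\mathrm I\|\le1/10$.

**Step 2: homogeneous solutions.** Keep these matrices fixed. In this step only, let $\Delta_r$ be any solution of $\Delta_{r+1}=\Delta_r-\Gamma_rZ_r$ for $r_0\le r<t$, where $Z_r=D_r\Delta_r$. We claim that
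$$\|Z_r\|\le C\Bigl(\mu_r+\frac1{1/\beta+r-r_0}\Bigr)\|\Delta_{r_0}\|,\qquad\sum_{r=r_0}^t\|Z_r\|\le CL\|\Delta_{r_0}\|.\tag{16}$$
Define three energies,
$$V_r=\Delta_r^{\mathsf T}\Gamma^{-1}\Delta_r,\qquad U_r=\Delta_r^{\mathsf T}D_r\Delta_r,\qquad W_r=Z_r^{\mathsf T}\Gamma Z_r .$$
With $F=\Gamma-\mathrm I$, we have
$$\Gamma^{-1}\Gamma_r=(\mathrm I+H_r+H_r')+\Gamma^{-1}(H_rF-FH_r-FH_r').$$
The first term is diagonal, and the second has norm at most $4\delta\bar h_r$. Expanding $V_{r+1}$ and using $\|Z_r\|^2\le2\beta U_r$, we get
$$\begin{aligned}V_{r+1}&\le V_r-2(1-2\bar h_r)U_r+8\delta\bar h_r\|\Delta_r\|\|Z_r\|+2\|Z_r\|^2\\&\le V_r-U_r+8\delta\bar h_r\|\Delta_r\|\|Z_r\|.\end{aligned}\tag{17}$$

*Algorithm 2.* Use $U_r\ge\|Z_r\|^2/(2\beta)$ and Young's inequality in (17) to obtain
$$V_{r+1}\le(1+C\delta^2\bar h_r^2\beta)V_r-\|Z_r\|^2/(4\beta).$$
By (5) and the assumptions on $\delta$,
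$$\sum_{r\le T}\delta^2\bar h_r^2\beta\le C\delta^2(\beta^2+L^{-2})L\log(2/\theta)\le C .$$
Hence $V_r\le CV_{r_0}$. This gives $\|Z_r\|\le C\beta\|\Delta_{r_0}\|$ and $\sum_r\|Z_r\|^2\le C\beta V_{r_0}$. Since $\mu_r=\beta$ and $\beta(T+1)\le L^2$, the Cauchy–Schwarz inequality yields (16).

*Algorithm 1.* Here we need all three energies. First,
$$0\le\Delta_{r+1}^{\mathsf T}D_r\Delta_{r+1}\le U_r-2Z_r^{\mathsf T}\Gamma_rZ_r+2\beta\|\Gamma_rZ_r\|^2\le U_r-W_r .$$
Next, $Z_{r+1}=(\mathrm I+Y_r)(\mathrm I-P_r\Gamma)Z_r$, where $P_r=D_r(\mathrm I+H_r)$. As $0\preceq\Gamma^{1/2}P_r\Gamma^{1/2}\preceq\mathrm I$, the factor $\mathrm I-P_r\Gamma$ does not increase the norm $\|\Gamma^{1/2}\cdot\|$. Together with (15), these facts give
$$U_{r+1}\le(1+5\mu_r)(U_r-W_r),\qquad W_{r+1}\le(1+13\mu_r)W_r .$$
Let $N_r=1/\beta+\min\{r/L,\,r-r_0\}$. Then $N_{r+1}\le N_r+1$ and $\mu_r\le1/N_r\le\beta$. Therefore
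$$N_{r+1}U_{r+1}\le N_rU_r+7U_r-N_rW_r,\qquad N_{r+1}^2W_{r+1}\le N_r^2W_r+16N_rW_r .$$
Set $\Phi_r=126V_r+18N_rU_r+N_r^2W_r$. Combining the last display with (17), and then using Young's inequality and $N_r\ge1$, we find
$$\Phi_{r+1}\le\Phi_r-2N_rW_r+C\delta\mu_r\sqrt{V_rW_r}\le(1+C\delta^2\mu_r^2)\Phi_r-N_rW_r .$$
We have $\delta^2\sum_r\mu_r^2\le\delta^2(\beta^2+\beta L)\le1$. Also $\Phi_{r_0}\le C\|\Delta_{r_0}\|^2$, because $N_{r_0}=1/\beta$ and $D_{r_0}\preceq2\beta\mathrm I$. It follows that
$$\max_rN_r^2W_r+\sum_{r=r_0}^tN_rW_r\le C\|\Delta_{r_0}\|^2 .$$
Since $1/N_r\le\mu_r+(1/\beta+r-r_0)^{-1}$, the first bound in (16) follows. By (5),
$$\sum_{m=0}^T\frac1{1/\beta+m}\le\beta+\log(1+\beta T)\le2L,\tag{18}$$
and so $\sum_r1/N_r\le2L^2$. The second bound in (16) now follows from Cauchy–Schwarz.

**Step 3: the forcing.** The solution of (14) is a sum over $m$ of homogeneous solutions, started at time $m+1$ from $-(\mathrm I+H_m)\tau_mf_m$. The second bound in (16) gives
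$$\frac1L\sum_{r\le t}\tau_r\|z_r\|\le C\sum_{m<t}\tau_m\|f_m\|\le CL\|f\|_{(t)} .$$
The first bound gives, for $r\le t$,
$$\tau_r\|z_r\|\le C\sum_{m<r}\tau_m\|f_m\|\Bigl(\mu_r+\frac1{1/\beta+r-m-1}\Bigr).$$
If $m+1\le r/2$, the fraction is at most $\mu_r$. If $m+1>r/2$, then $\mu_m\le2\mu_r$, so $\tau_m\|f_m\|\le2\mu_r\|f\|_{(t)}$, and we sum the fractions using (18). Altogether $\tau_r\|z_r\|\le CL\mu_r\|f\|_{(t)}$. This says that $\|z_r\|/\lambda_r\le CL\|f\|_{(t)}$. ∎

## C Remaining Proofs from Appendix A

### C.1 Proof of Proposition 3

We use the following consequence of the main theorem of [8]. Suppose that $\mathbb Ee^{\langle\psi,h\rangle}\le e^{\nu\|h\|^2/2}$ for all $h$, and that $Q\succeq0$. Then, for every $x>0$,
$$\mathbb P\bigl(\psi^{\mathsf T}Q\psi>\nu(2\operatorname{tr}Q+3\|Q\|x)\bigr)\le e^{-x}.\tag{19}$$
Here $\nu=2K^2/n$. By homogeneity, we may take $B=1$.

**The sum over time.** Put $\bar q_r=\tau_rq_r$. Then $|\bar q_{r,i}|\le\mu_r$ and $\sum_r|\bar q_{r,i}|\le L$. Define
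$$c_r=\|\bar q_r\|_1+k\mu_r/L,\qquad Q=\sum_{r\le t}\bar q_r\bar q_r^{\mathsf T}/c_r .$$
By (5), $\sum_rc_r\le3kL$. The inequality $\langle h,\bar q_r\rangle^2\le\|\bar q_r\|_1\sum_ih_i^2|\bar q_{r,i}|$ gives $\|Q\|\le L$. The inequality $\|\bar q_r\|^2\le\mu_r\|\bar q_r\|_1$ gives $\operatorname{tr}Q\le(L/k)\sum_r\|\bar q_r\|_1\le2L^2$. By Cauchy–Schwarz and (19), with probability at least $1-e^{-4L}$,
$$\sum_{r\le t}\tau_r|\langle\psi,q_r\rangle|\le\sqrt{3kL\,\psi^{\mathsf T}Q\psi}\le CL\sqrt{kL/n}.$$

**The maximum over time.** Consider the times $r'\le t$ that are multiples of $\lceil1/(\beta\sqrt k)\rceil$. There are at most $1+\beta T\sqrt k\le e^{2L}$ of them, and $\|q_{r'}\|\le\sqrt{2k}\,\lambda_{r'}$. By a union bound, with probability at least $1-e^{-4L}$, they all satisfy
$$|\langle\psi,q_{r'}\rangle|\le C\lambda_{r'}\sqrt{kL/n}.$$
By (19) with $Q=\mathrm I$, also $\|\psi\|\le C\sqrt{kL/n}$ with probability at least $1-e^{-4L}$.

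For any $r\le t$, the last grid time $r'\le r$ satisfies $\beta(r-r')\le1/\sqrt k$. Hence $\|q_r-q_{r'}\|\le\sqrt2\,\lambda_{r'}$ and $\lambda_{r'}\le2\lambda_r$. This extends the bound to all $r\le t$. The total failure probability is at most $3e^{-4L}\le e^{-3L}$. ∎

### C.2 Proof of Lemma A.1

For a fixed set $I$, the rows of $X_I$ are independent, centred, isotropic and sub-Gaussian. By [18, Theorem 4.6.1], with probability at least $1-2e^{-x}$,
$$\|E_{II}\|\le C\Bigl(\sqrt{(|I|+x)/n}+(|I|+x)/n\Bigr).$$
There are at most $(d+1)^{k/L+1}\le e^{k+L}$ admissible sets, each of size at most $2k+1$. Take $x=k+3L$ and apply a union bound. ∎

### C.3 Proof of Lemma A.2

Let $r\le t$. For $i\notin A$, (7) gives $|g_{m,i}|\le(1-\rho)\theta+|p_{m,i}|$ for all $m$. By (1) and (5), both $u_{r,i}^2$ and $v_{r,i}^2$ are at most
$$\exp\bigl(-L+(1-\rho)(L+1)+\gamma_0L\bigr)\le\epsilon_0 .$$
For $i\in A$ with $\tilde w_i\le(1-\rho)\theta$, part 3 of Proposition 1 gives the same bound on $u_{r,i}^2$. For every $i\in A$, we have $\tau_m|g_{m,i}|\le4\beta$ when $m<t$. Part 2 of that proposition then gives
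$$v_{r,i}^2\le\exp\Bigl(-L+\sum_{m<r}\tau_m(g_{m,i})_+\Bigr)\le e^{-L+3\gamma_0L}\le\epsilon_0 .$$
It follows that $\|e_r\|_\infty\le\epsilon_0$. Since $|\Sigma_{ij}|\le2$, (6) gives $\|\Sigma e\|_{(t+1)}\le4d^2\epsilon_0/\theta\le\epsilon_1$. Finally, for $i\in A$, Proposition 1 and (6) give $\|q_{\cdot,i}\|_{(t+1)}\le3+2|b_i|/\theta\le3+2/\rho$. ∎

### C.4 Proof of Lemma A.3

Part (a) follows from Lemma A.2. If $\tilde w_i>(1-\rho)\theta$, then $i\in A$ and $a_i=\tilde w_i$, so $w_{T,i}=\tilde w_i+x_{T,i}-v_{T,i}^2$. Part 1 of Proposition 1 and $\lambda_T\le\theta$ give $-\epsilon_0\le w_{T,i}\le\tilde w_i+\rho\theta$. This proves (c).

If $\tilde w_i\ge(1+\rho)\theta$, then $a_i\Lambda_T\ge(1+\rho)L$. Part 5 of Proposition 1 gives
$$|w_{T,i}-\tilde w_i|\le3\bigl(C\gamma+\epsilon_1+e^{-\rho^2L/144}\bigr)\theta+\epsilon_0\le C\gamma\theta+\varepsilon,$$
which is (b).

For (d), let $I=\{i:\tilde w_i>\theta\}\subseteq A$. By Lemma A.2, $\|w_r-s_{r,I}\|_\infty\le\epsilon_0$ for all $r\le T$. This settles the case $I=\emptyset$. Otherwise, the normal equations for $\hat w$ give
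$$g_{r,I}=\Sigma_{II}(s_{r,I}-\hat w_I)+f_r,\qquad\|f_r\|\le2d^2\epsilon_0 .$$
Let $t_1$ be the first time with $(1+\rho)\theta\Lambda_{t_1}\ge(1+\rho/2)L$. By (5),
$$\sum_{t_1\le r<T}\mu_r\ge\lambda_T(\Lambda_T-\Lambda_{t_1-1})-\beta\ge\frac{\rho L}{4(1+\rho)}-\beta\ge\frac{\rho L}7 .$$
In particular $t_1<T$, so $\|g_{t_1,I}\|\le4\sqrt d$ and $\|s_{t_1,I}-\hat w_I\|\le C\sqrt d$.

For $t_1\le r<T$, part 4 of Proposition 1 gives $s_{r+1,I}=s_{r,I}-\Pi_rg_{r,I}$, where $\Pi_r$ is diagonal with entries in $[\rho\mu_r/12,3\beta]$. The matrix $\mathrm I-\Pi_r\Sigma_{II}$ therefore contracts the norm $\|\Sigma_{II}^{1/2}\cdot\|$ by the factor $1-\rho\mu_r/24$. Iterating, and using $\beta T\le(L+1)/\theta$, we obtain
$$\|w_T-\hat w\|\le C\sqrt d\,e^{-\rho^2L/168}+C(1+\beta T)d^2\epsilon_0\le\varepsilon .\qquad∎$$

## D Proof of Remark 1

**Sample size.** Let $X$ have independent standard Gaussian entries, let $\xi\sim N(0,\sigma^2\mathrm I)$, and suppose that $k\le\sqrt d$ and $d\ge256$. Draw $S$ uniformly among the sets of size $k$. Let $w^\star$ equal $3B\sigma\sqrt{\log d/n}$ on $S$ and zero elsewhere.

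An estimator with sup-norm error at most $B\sigma\sqrt{\log d/n}$ identifies $S$. If it does so with probability at least $1/2$, then Fano's inequality gives
$$\frac k8\log d\le\frac12\log\binom dk-\log2\le I(S;y\mid X)\le\frac n2\log\Bigl(1+\frac{9B^2k\log d}n\Bigr).$$
Thus $x=k\log d/n$ satisfies $x\le4\log(1+9B^2x)$. This bounds $x$ by a constant depending only on $B$.

**Restricted isometry constant.** Let $n=d>k\ge2$ and $\delta<1$. Let $m=\mathbf 1_{\{2,\dots,k\}}/\sqrt{k-1}$, and set
$$\Sigma=\mathrm I+\delta\bigl(\mathbf 1_{\{1\}}m^{\mathsf T}+m\mathbf 1_{\{1\}}^{\mathsf T}\bigr),\qquad X=\sqrt n\,\Sigma^{1/2}.$$
This design satisfies the RIP of every order with constant $\delta$. The $k$-sparse vector $w=\sqrt{k-1}\,(m-\delta\mathbf 1_{\{1\}})$ has $\|\Sigma w\|_\infty=1-\delta^2$ and $|w_1|=\delta\sqrt{k-1}$.

The instances $(w^\star,\xi)=(w,0)$ and $(w^\star,\xi)=(0,Xw)$ produce the same data, and both have $\|b\|_\infty\le1$. Every estimator therefore has sup-norm error at least $\delta\sqrt{k-1}/2$ on one of them. ∎
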